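# First-Arrival Detection in Free-Space Molecular Timing Channels: The Worst-Case Diversity Loss over Receiver Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much diversity is lost by detecting only the first arrival (FA) in one-shot binary communication over a molecular timing channel. The particles diffuse independently in $\mathbb R^d$, there are no reflecting walls, and a fully absorbing receiver records their arrival times. Without flow, we show that the diversity gain of the maximum-likelihood detector exceeds that of the FA detector by at most $Cd$, with $C$ an absolute constant. This holds for *every* receiver shape and *every* spacing of the release times. For bounded receivers in a uniform flow with Péclet number $\mathrm{Pe}$, and $d\ge2$, the bound becomes $C(d+\mathrm{Pe})$. For $d\ge 2$ this order is attained at every prescribed FA gain of at least one. Without flow and for fixed $d\ge2$, the worst-case loss at FA gain $D>0$ has order $1/\log^2(e+1/D)$. In contrast, the loss relative to a detector that also records where the particles are absorbed is unbounded, already in the plane and without flow.

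## I. Introduction

In a molecular timing channel the message determines when particles are released, and the receiver observes when they arrive. Releasing $M$ particles together makes the probability of error decay exponentially in $M$. Murin, Farsad, Chowdhury, and Goldsmith [1] called the exponent the *system diversity gain*, and compared the gain $\mathsf D_{\rm ML}$ of the maximum-likelihood (ML) detector with the gain $\mathsf D_{\rm FA}$ of a detector that uses only the first arrival (FA).

It is proved in [1] that the two gains coincide when the delay density is non-increasing. Diffusion from a point to a distant receiver does not produce such a density. For a planar receiver the delay has the Lévy distribution [2] or, with flow, the inverse Gaussian (IG) distribution [3]. For these two laws, [1] found numerically that the gains are very close, and associated this with the large support of the density. On the other hand, [2] shows that the two exponents differ in the Lévy case. To our knowledge, no bound on their difference is known for general receivers, whose delay densities have no closed form and need not be unimodal. The first arrival itself is well understood in general geometries [4], but those results do not limit what can be learned from the later arrivals.

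In this work we determine the order of the largest possible *diversity loss* $\mathsf D_{\rm ML}-\mathsf D_{\rm FA}$ for diffusion in $\mathbb R^d$ with a fully absorbing receiver and no reflecting walls.

- Without flow, the loss is at most $Cd$ for every closed receiver set, and at most $d\log48$ if the delay density is unimodal. For a bounded receiver in a uniform flow, with $d\ge2$, it is at most $C(d+\mathrm{Pe})$ (Thm. 1). Staggered release, labeled particles, and finite lifetimes cannot beat these bounds (Corollary 1).
- For $d\ge2$, the order $d+\mathrm{Pe}$ is attained at every value $\mathsf D_{\rm FA}\ge1$. Without flow and for fixed $d\ge2$, the worst-case loss has order $1/\log^2(e+1/\mathsf D_{\rm FA})$ over the whole range of positive gains (Thms. 2 and 3).
- If absorption points are also observed, then for $d\ge2$ no bound independent of the receiver exists, even without flow (Thm. 4).

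In particular, for pure diffusion in three dimensions, $\mathsf D_{\rm ML}/\mathsf D_{\rm FA}\to1$ as $\mathsf D_{\rm FA}\to\infty$, uniformly over all receivers. Large support does not explain this, since our examples with large loss have delays supported on the whole positive line. The results are sharp in order only. We do not evaluate $C$, and even $d\log48$ is far above the losses computed in [1].

The proof starts from a bound on the heat kernel at complex times. Bounds of this type, with unspecified constants, are known [5], [6], and Vogt [7] obtained real-time bounds with explicit dependence on the dimension. We derive the explicit complex-time version that we need by the weighted $L^2$ method of [7], [8]. We also use the classical propagation of smallness for analytic functions, in the manner of [9]. The main difficulty is that errors are caused by particles that survive unusually long, so the estimates must hold *relative to* an arbitrarily small survival probability.

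Section II describes the model. Section III proves the upper bounds on the loss, Section IV analyzes the receivers that show their sharpness and their limits, and Section V concludes.

***Notation:*** Logarithms are natural, $|\mathcal E|$ is the Lebesgue measure of a set $\mathcal E\subset\mathbb R$, and $\nabla^2$ is the Laplacian. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript, as in $C_d$, indicates dependence on a parameter.

## II. Problem Formulation

### A. System Model

As in [1], the transmitter releases $M$ particles at a time $X$ that is uniform on $\{0,\Delta\}$. The receiver observes
$$Y_m=X+Z_m,\qquad m=1,\dots,M,$$
where the $Z_m$ are independent copies of a delay $Z\in(0,\infty]$, independent of $X$. The value $\infty$ means that the particle never arrives. We write $S(t)=\Pr\{Z>t\}$, $F=1-S$, and $f$ for the density of $Z$ on $(0,\infty)$. A detector with error probability $P_\varepsilon^{(M)}$ has diversity gain $\lim_M -M^{-1}\log P^{(M)}_\varepsilon$.

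The FA detector declares $X=0$ exactly when some particle arrives by time $\Delta$. Its error probability is $\frac12S(\Delta)^M$, which gives the gain found in [1, Thm. 2]. The ML gain is the Chernoff information [1, Prop. 1]. Thus
$$\mathsf D_{\rm FA}=-\log S(\Delta),\qquad \mathsf D_{\rm ML}=\sup_{0<s<1}(-\log H_s),$$
where
$$H_s=S(\infty)+\int_0^\infty f(t+\Delta)^sf(t)^{1-s}\,dt .$$
The diversity loss is $\mathsf G=\mathsf D_{\rm ML}-\mathsf D_{\rm FA}\ge0$. We bound it through the *overlap*
$$V(\delta)=S(\infty)+\int_0^\infty\min\{f(t),f(t+\delta)\}\,dt, \tag{1}$$
which is one minus the total variation distance between the laws of $Z$ and $Z+\delta$.

### B. The Random Propagation Model

Let $B_t$ be a standard Brownian motion in $\mathbb R^d$ started at the origin, and let $W_t=B_t+vt$, where $v$ is the flow velocity. The receiver is a closed set $\mathcal K$ with $0\notin\mathcal K$, and
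$$Z=\inf\{t:W_t\in\mathcal K\}.$$

**Definition 1.** The channel is *admissible* in either of the following cases:

1. $v=0$ and $\mathcal K$ is arbitrary. We then set $\mathrm{Pe}=0$.
2. $d\ge2$ and $\mathcal K$ is bounded and nonempty. We then set $\mathrm{Pe}=|v|\max_{x\in\mathcal K}|x|$.

No smoothness or connectedness of $\mathcal K$ is assumed. We have $S(t)>0$ for all finite $t$, since the particle may stay near the origin. The density $f$ exists by Lemma 1 below when $v=0$, and hence for every $v$ by Girsanov's theorem.

## III. Upper Bounds on the Diversity Loss

### A. Regular Survival Functions

The following property is all that we need from the geometry.

**Definition 2.** Let $\Lambda\ge1$. A continuous non-increasing function $S:[0,\infty)\to(0,1]$ with $S(0)=1$ is *$(d,\Lambda)$-regular* if it extends analytically to $\operatorname{Re}z>0$ and
$$|S(t+z)|\le\Lambda\,S(t)\left(\frac{|z|}{\operatorname{Re}z}\right)^{d},\qquad t\ge0,\ \operatorname{Re}z>0. \tag{2}$$

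If $S$ is $(d,\Lambda)$-regular, then so is each residual survival function $S_t(\cdot)=S(t+\cdot)/S(t)$.

**Lemma 1.** If $|v\cdot x|\le b$ for all $x\notin\mathcal K$, then the survival function of $Z$ is $(d,e^{2b})$-regular. In particular, it is $(d,1)$-regular when $v=0$.

*Proof:* See Appendix A. ∎

In the rest of this subsection and in the next one, $S$ is any $(d,\Lambda)$-regular function, $f=-S'$, and
$$A=128\cdot48^d\Lambda^5 .$$
We first show that an old particle cannot be absorbed much faster than a new one, however unlikely its survival has been.

**Lemma 2.** For all $t,u\ge0$,
$$S(t+u)\ge 48^{-d}\Lambda^{-5}\,S(u)^4\,S(t)=\frac{128}{A}S(u)^4S(t).$$

*Proof:* We may assume $t,u>0$. Let $T=t+u$ and $\delta>0$. On the strip $z=x+iy$, $0\le x\le T$, (2) gives
$$|S(z+\delta)|\le\Lambda S(x)(|\delta+iy|/\delta)^d.$$
Multiply $S(z+\delta)$ by $(\delta/(\delta+z))^d$ or by $(\delta/(\delta+T-z))^d$. Either product is bounded by $\Lambda$ on the strip and by $\Lambda S(T)$ on its right edge. The three-lines theorem yields
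$$S(x+\delta)\le\Lambda\Big(1+\frac{\min\{x,T-x\}}{\delta}\Big)^dS(T)^{x/T},\qquad 0\le x\le T.$$
Suppose $t\ge u$. The choices $x=\delta=u/2$ and $(x,\delta)=(t-u,u)$ give
$$S(u)\le2^d\Lambda S(T)^{u/(2T)},\qquad S(t)\le3^d\Lambda S(T)^{1-2u/T}.$$
Multiplying the fourth power of the first bound by the second proves the claim. If $t<u$, exchange $t$ and $u$ and use $S(t)^4S(u)\ge S(u)^4S(t)$. ∎

Next we turn to the density. By (2), $|S|\le2^d\Lambda$ in the sector $|\arg z|\le\pi/3$. Cauchy's estimates on discs of radius $|z|/2$ give
$$|f(z)|\le\frac{A}{64|z|},\qquad |f'(z)|\le\frac A{|z|^2},\qquad|\arg z|\le\frac\pi6. \tag{3}$$

**Lemma 3.** There is an absolute constant $N\ge1$ with the following property. If $\rho,\eta>0$ and $f\le\eta/\rho$ on a subset of $[0,\rho]$ of measure at least $\rho/16$, then
$$S(\rho/4)-S(\rho)\le A\eta^{1/N}.$$

*Proof:* See Appendix B. ∎

**Lemma 4.** Let $w>0$, $0<\beta\le S(w)$, and $\eta=(\beta/A)^{2N}$. For some integer $j\ge1$, the number $\rho=4^jw$ satisfies one of the following:

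- (a) $S(\rho)\ge\beta/2$ and $w\int_\rho^\infty|f'|\le\beta/8$.
- (b) $f>\eta/\rho$ on $[0,\rho]$, outside a set of measure less than $\rho/16$.

*Proof:* Let $n=\lceil\log_4(8A/\beta)\rceil$, so that $2n\le5+\log_2(A/\beta)\le A/\beta$. If $S(4^nw)\ge\beta/2$, then (a) holds with $j=n$ by (3). Otherwise, for some $1\le j\le n$,
$$S(\rho/4)-S(\rho)>\frac{\beta}{2n}\ge\frac{\beta^2}A=A\eta^{1/N},$$
and Lemma 3 gives (b). ∎

### B. A Lower Bound on the Overlap

Clearly $V(\delta)\le S(\delta)$. The next result reverses this inequality up to a factor that does not depend on $S(\delta)$.

**Proposition 1.** For every $(d,\Lambda)$-regular $S$ and every $\delta>0$,
$$V(\delta)\ge A^{-C}S(\delta).$$

*Proof:* Write $\sigma=S(\delta)$.

*Step 1: a bound with a power of $\sigma$.* Apply Lemma 4 with $w=\delta$ and $\beta=\sigma$. In case (a),
$$V(\delta)\ge S(\rho)-\int_\rho^\infty|f(t+\delta)-f(t)|\,dt\ge\frac\sigma2-\frac\sigma8 .$$
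In case (b) we have $\delta\le\rho/4$. Hence both $f(t)$ and $f(t+\delta)$ exceed $(\sigma/A)^{2N}/\rho$ on a subset of $[0,3\rho/4]$ of measure at least $5\rho/8$. In both cases,
$$V(\delta)\ge\tfrac12\big(S(\delta)/A\big)^{2N}. \tag{4}$$

*Step 2: the time scale of the survivors.* Let $R=S_\delta$ and $r=-R'$, so that $f(t+\delta)=\sigma r(t)$. From now on set
$$\beta=A^{-6},\qquad\eta=(\beta/A)^{2N},\qquad\alpha=(8NA)^{-N}.$$
Each of these numbers is at least $A^{-C}$.

Restricting the integral in (1) to $t\ge\delta$ shows that $V(\delta)\ge\sigma V_R(\delta)$, where $V_R$ is the overlap of $R$. If $R(\delta)\ge\eta/8$, then (4) applied to $R$ finishes the proof. We therefore assume
$$R(\delta)<\eta/8. \tag{5}$$
Let $w=2^{-k}\delta$, where $k\ge0$ is the largest integer for which $R(w)\le1/A$. By Lemma 2,
$$R(w)\ge R(w/2)^5/A\ge\beta. \tag{6}$$
For $t_0\in[0,\delta]$, Lemma 2 applied to $S_{t_0}$, with $t=\delta-t_0$ and $u=w$, gives $R(w)\ge(128/A)S_{t_0}(w)^4$. Therefore
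$$S_{t_0}(w)\le\tfrac12\qquad\text{for all }t_0\in[0,\delta]. \tag{7}$$

*Step 3: the density is large on most of $[0,\delta]$.* Divide $[0,\delta]$ into cells of length $w$, and let
$$\mathcal T=\{t\in(0,\delta]:f(t)\ge\alpha\sigma/w\}.$$
We claim that $\mathcal T$ fills at least three quarters of every cell.

Suppose instead that $\mathcal E=[a,a+w]\setminus\mathcal T$ has measure greater than $w/4$ for some cell. As in F. Riesz's rising sun lemma, let $t_0$ minimize $|\mathcal E\cap[a,t]|-(t-a)/16$ over $t\in[a,a+2w]$. This function vanishes at $a$ and is positive on $[a+w,a+2w]$. Thus $t_0<a+w\le\delta$, and
$$|\mathcal E\cap[t_0,t_0+\rho]|\ge\rho/16\qquad\text{for all }0<\rho\le w.$$
Since $S(t_0)\ge\sigma$, the density of $S_{t_0}$ is at most $\alpha/w$ at the positive points of $\mathcal E-t_0$. Apply Lemma 3 to $S_{t_0}$ at each scale $\rho=4^{-j}w$, $j\ge0$, with $\alpha4^{-j}$ in place of $\eta$. Summing over $j$ gives
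$$1-S_{t_0}(w)\le A\alpha^{1/N}\sum_{j\ge0}4^{-j/N}\le2NA\alpha^{1/N}=\tfrac14 .$$
This contradicts (7) and proves the claim.

*Step 4: the shifted density has mass on $\mathcal T$.* By (6), we can apply Lemma 4 to $R$ with the present $w$ and $\beta$.

In case (a), (5) implies $\rho<\delta$, so $[\rho,\delta]$ is a union of cells. On each cell $\mathcal I$,
$$\int_{\mathcal I\cap\mathcal T}r\ge\frac{3w}4\min_{\mathcal I}r\ge\frac34\Big(\int_{\mathcal I}r-w\int_{\mathcal I}|r'|\Big).$$
Summing over the cells,
$$\int_{[\rho,\delta]\cap\mathcal T}r\ge\frac34\Big(\frac\beta2-\frac\beta8-\frac\beta8\Big)=\frac{3\beta}{16}.$$
On this set $r\le A/w$ by (3), so $f(t)\ge(\alpha/A)\sigma r(t)$. Hence $V(\delta)\ge3\alpha\beta\sigma/(16A)$.

In case (b), note that $\rho/\delta$ is a power of two. If $\rho>\delta$, then $R(\delta)\ge\int_{\rho/2}^\rho r\ge7\eta/16$, contrary to (5). So $[0,\rho]$ is a union of cells. On a subset of measure at least $11\rho/16$ we have both $f(t)\ge\alpha\sigma/\rho$ and $f(t+\delta)\ge\eta\sigma/\rho$. Hence $V(\delta)\ge\frac{11}{16}\sigma\min\{\alpha,\eta\}$. ∎

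### C. The Converse

**Theorem 1.** There is an absolute constant $C$ such that, for every admissible channel and $\Gamma=C(d+\mathrm{Pe})$,
$$V(\delta)\ge e^{-\Gamma}S(\delta)\qquad\text{for all }\delta>0. \tag{8}$$
Consequently, for every $\Delta$, every $M$, and every detector based on the arrival times,
$$P_\varepsilon^{(M)}\ge\tfrac12e^{-M(\mathsf D_{\rm FA}+\Gamma)}, \tag{9}$$
and $\mathsf G\le\Gamma$. If $v=0$ and $f$ is unimodal, one may take $\Gamma=d\log48$.

*Proof:* The smallest error probability is half the integral of the minimum of the two likelihoods. A minimum of products is at least the product of the minima, so $P^{(M)}_\varepsilon\ge\frac12V(\Delta)^M$. It remains to prove (8).

*No flow.* Here (8) follows from Lemma 1 and Proposition 1. Suppose in addition that $f$ is unimodal with mode $m$. Then $f(t)-f(t+\delta)$ is non-positive for $t\le m-\delta$, non-decreasing between $m-\delta$ and $m$, and non-negative for $t\ge m$. So for some $y\ge0$ it is non-positive before $y$ and non-negative after $y$. By Lemma 2,
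$$V(\delta)=F(y)+S(y+\delta)\ge F(y)+48^{-d}\big(1-4F(y)\big)S(\delta)\ge48^{-d}S(\delta).$$

*Flow.* By rotation and Brownian scaling, take $v=e_1$. Then $\mathcal K$ lies in the closed ball of radius $\mathrm{Pe}$ about the origin. Let $b=4(\mathrm{Pe}+1)$, let $\tilde Z$ be the hitting time of $\mathcal K\cup\{|x_1|\ge b\}$, and let $q=\Pr\{\tilde Z<Z\}$. We claim that
$$S(\infty)\ge c\,e^{-2b}q. \tag{10}$$

A particle with $x_1\ge b$ never returns to the level $x_1=\mathrm{Pe}$ with probability at least $1-e^{-2(b-\mathrm{Pe})}\ge1/2$. Now consider a particle at a point with $x_1=-b$ and $x_2\ge0$; the case $x_2<0$ is symmetric. The planar line $t\mapsto(-b+t,x_2+t)$ stays at distance at least $b/\sqrt2$ from the origin. If the first two coordinates of the particle follow this line to within $b/4$ for $0\le t\le3b$, then the particle misses $\mathcal K$ and reaches $x_1>b$.

Under the law with the additional drift $e_2$, this event has probability at least $c$, by scaling and $b\ge4$. On the event, the density of the original law with respect to that law is at least $e^{-b/4-3b/2}$. The strong Markov property at $\tilde Z$ now gives (10).

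Let $\tilde S$ and $\tilde V$ correspond to $\tilde Z$. Lemma 1 and Proposition 1 give $\tilde S(\delta)\le e^{C(d+b)}\tilde V(\delta)$. The laws of $Z$ and $\tilde Z$ are within total variation distance $q$, so
$$S(\delta)\le\tilde S(\delta)+q\le e^{C(d+b)}\big(V(\delta)+2q\big)+q.$$
Finally, (10) and $S(\infty)\le V(\delta)$ give $q\le Ce^{2b}V(\delta)$. This proves (8). ∎

The bound also applies to more capable transmitters.

**Corollary 1.** The bound (9), with $\mathsf D_{\rm FA}=-\log S(\Delta)$, remains valid if all of the following are allowed:

- Each message assigns its own release time in $[0,\Delta]$ to each of the $M$ particles.
- The receiver learns the index of each arriving particle.
- The particles disappear unobserved after lifetimes that are independent of the message and of their motion.

*Proof:* Reveal the lifetimes to the receiver. Consider a particle with lifetime $\tau$ whose two release times differ by $\delta\le\Delta$, and let $\tau'=\max\{\tau-\delta,0\}$. Its two output laws have overlap
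$$S(\tau)+\int_0^{\tau'}\min\{f(t),f(t+\delta)\}\,dt.$$
This is at least $V(\delta)$, because $S(\infty)+\int_{\tau'}^\infty f(t+\delta)\,dt\le S(\tau)$. By (8), $V(\delta)\ge e^{-\Gamma}S(\Delta)$. Now multiply over the particles. ∎

*Remark 1 (Finite lifetimes).* The truncated densities in [1] are conditioned on arrival, and the last-arrival gain for them diverges as $\tau\downarrow\Delta$. Corollary 1 shows that no such divergence occurs for admissible channels when $M$ counts all released particles.

### D. Small Diversity Gains

When $\mathsf D_{\rm FA}$ is small, so is the loss, but the decay is only logarithmic.

**Theorem 2.** If $v=0$ and $\mathsf D_{\rm FA}>0$, then for every receiver in $\mathbb R^d$,
$$\mathsf G\le \frac{C_d}{\log^2(e+1/\mathsf D_{\rm FA})}.$$

*Proof:* See Appendix C. ∎

## IV. Specific Receivers and Sharpness

### A. The Plane

Let $\mathcal K$ be a hyperplane at distance $\ell$, with flow of speed $v\ge0$ toward it. The delay has the unimodal Lévy or IG density
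$$f(t)=\ell(2\pi t^3)^{-1/2}e^{-(\ell-vt)^2/(2t)}.$$
For $v>0$ this channel is outside Definition 1, but it can be treated directly. We have
$$-\frac{f'(t)}{f(t)}=\frac{v^2}2+\frac3{2t}-\frac{\ell^2}{2t^2}\le\frac{v^2}2+\frac9{8\ell^2},$$
and the mode satisfies $m\le\min\{\ell^2/3,\ell/v\}$. Thus $f(t+m)\ge e^{-3/8-\ell v/2}f(t)$. Since $V(\Delta)\ge S(\Delta+m)$, we obtain $\mathsf G\le3/8+\ell v/2$ for all $\Delta$.

For a lower bound take $v=0$ and $\ell=1$, and choose $\Delta$ so that $\mathsf D_{\rm FA}=D$. If $D$ is small, then $\Delta\le1/2$ and $D/2\le F(\Delta)\le e^{-1/(2\Delta)}$, so $\Delta\ge1/(2\log(2/D))$. Moreover,
$$1-V(\Delta)\ge F(1)-F(1-\Delta)\ge c\Delta.$$
The standard inequality $H_{1/2}^2\le1-(1-V(\Delta))^2$ gives $\mathsf D_{\rm ML}\ge c\Delta^2$. Hence there is an absolute $D_0\in(0,1)$ such that
$$\mathsf G\ge c/\log^2(1/D)\qquad\text{for }0<D\le D_0. \tag{11}$$

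### B. The Enclosing Sphere

Suppose that $\Pr\{|Z-\mu|\ge\mu/4\}\le\epsilon<1$ for some $\mu>0$, and take $\Delta=\mu/2$. Split the output at the arrival time $5\mu/4$ and apply the Cauchy–Schwarz inequality on each side. This gives $H_{1/2}\le2\sqrt\epsilon$, so
$$\mathsf D_{\rm FA}\le-\log(1-\epsilon),\qquad\mathsf D_{\rm ML}\ge-\log(2\sqrt\epsilon). \tag{12}$$
We apply this to two spheres centered at the origin. In both cases $\mathsf D_{\rm FA}>0$.

*1) High dimension:* Take $v=0$, radius $\sqrt d$, and $\mu=1$. Let $I(t)=1/t-1+\log t$. For $t<1$, Doob's inequality for $\exp(a|B_u|^2)$, with $a=(1-t)/(2t)$, gives $\Pr\{Z\le t\}\le e^{-dI(t)/2}$. For $t>1$, the chi-square Chernoff bound gives
$$\Pr\{Z\ge t\}\le\Pr\{|B_t|^2\le d\}\le e^{-dI(t)/2}.$$
Both $I(3/4)$ and $I(5/4)$ exceed $0.02$. So (12) holds with $\epsilon=2e^{-d/100}$ whenever this is less than one.

*2) Strong flow:* Take $|v|=1$, radius $P\ge256d$, and $\mu=P$, so that $\mathrm{Pe}=P$. If $|B_t|<P/4$ on $[0,2P]$, then $|Z-P|<P/4$. By Doob's inequality for $\exp(|B_t|^2/(8P))$, the complementary event has probability at most $2^{d/2}e^{-P/128}$. So (12) holds with $\epsilon=e^{-P/256}$.

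### C. The Worst-Case Loss

Let $\mathsf G^*(d,P,D)$ be the supremum of $\mathsf G$ over all admissible channels in $\mathbb R^d$ with $\mathrm{Pe}\le P$, and all spacings for which $\mathsf D_{\rm FA}=D$. The examples above have small FA gain. The next lemma, proved by adding a tiny absorbing ball next to the transmitter, carries their loss over to every larger gain.

**Lemma 5.** For $d\ge2$, $\mathsf G^*(d,P,D)$ is non-decreasing in $D>0$.

*Proof:* See Appendix D. ∎

**Theorem 3.** Let $d\ge2$. For all $P\ge0$ and $D\ge1$,
$$c(d+P)\le\mathsf G^*(d,P,D)\le C(d+P).$$
For all $D>0$,
$$\frac{c}{\log^2(e+1/D)}\le\mathsf G^*(d,0,D)\le\frac{C_d}{\log^2(e+1/D)}.$$

*Proof:* The upper bounds are Thms. 1 and 2. The second lower bound follows from (11) for $D\le D_0$, and from Lemma 5 for $D>D_0$. It implies the first lower bound when $d+P$ is below any fixed constant.

For large $d+P$, use the second sphere if $P\ge256d$ and the first sphere otherwise. In both cases $\epsilon\le e^{-c(d+P)}$. By (12), $0<\mathsf D_{\rm FA}\le1$ and $\mathsf G\ge c(d+P)$. Lemma 5 extends this to every $D\ge1$. ∎

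### D. The Wedge, With Absorption Points Observed

Let $\mathsf D_{\rm pos}$ be the ML gain when the receiver observes both the arrival time and the absorption point of each particle. The absorption points alone are independent of $X$. Together with the times, they can add an unbounded amount of diversity.

**Theorem 4.** For $v=0$ and each fixed $d\ge2$, the supremum of $\mathsf D_{\rm pos}-\mathsf D_{\rm FA}$ over all receivers is infinite.

*Proof:* Let $p\ge4$ be an integer and $\Delta=1$. Let the complement of $\mathcal K$ be the product of an open planar wedge of angle $\pi/p$ with $\mathbb R^{d-2}$. Place the transmitter on the bisector, at distance $\eta$ from the edge. The joint density of the delay $t$ and the distance $r$ of the absorption point from the edge is known [10], [11]:
$$k_\eta(t,r)=\frac{2p}{\pi tr}\,e^{-(r^2+\eta^2)/(2t)}\sum_{n\ge1}np\,\sin\frac{n\pi}2\;I_{np}\Big(\frac{r\eta}t\Big),$$
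where $I_j$ is the modified Bessel function. Its power series gives $(j+p)I_{j+p}(x)\le x^pI_j(x)$, and $\sum_{j\ge0}I_j(x)\le e^x$. Hence
$$k_\eta(t,r)\le C_p\,\eta^p\,t^{-p-1}r^{p-1}e^{-(r-\eta)^2/(2t)}. \tag{13}$$
The series also shows that, as $\eta\to0$,
$$\eta^{-p}k_\eta(t,r)\to k(t,r)=c_p\,t^{-p-1}r^{p-1}e^{-r^2/(2t)}.$$
Define $a_p>0$ by $\int_0^\infty k(t,r)\,dr=a_pt^{-p/2-1}$. Fatou's lemma gives $\liminf\eta^{-p}S(1)\ge2a_p/p$.

The Chernoff bound with $s=3/4$ gives $\mathsf D_{\rm pos}\ge-\log J_\eta$, where
$$J_\eta=\int_0^\infty\!\!\int_0^\infty k_\eta(t+1,r)^{3/4}k_\eta(t,r)^{1/4}\,dr\,dt .$$
By Hölder's inequality and (13), the region $r\le2\eta$ contributes at most $(C_p\eta^{2p})^{3/4}=o(\eta^p)$. For $r>2\eta$ we have $\eta^{-p}k_\eta(t,r)\le C_pk(t,r/2)$. Dominated convergence and integration over $r$ yield
$$\eta^{-p}J_\eta\to a_p\int_0^\infty\frac{h(t)^{p/4}\,dt}{(t+1)^{3/4}t^{1/4}},\qquad h(t)=\frac t{(t+1)(t+\frac14)^2}.$$
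This integral is finite, which also justifies the domination. Since
$$(t+1)(t+\tfrac14)^2\ge\tfrac32t^2+\tfrac9{16}t+\tfrac1{16}\ge\Big(\tfrac9{16}+2\sqrt{\tfrac3{32}}\Big)t\ge\tfrac76t,$$
we have $h^{p/4}\le(6/7)^{p/4-1}h$. Therefore
$$\limsup_{\eta\to0}J_\eta/S(1)\le Cp\,(6/7)^{p/4}.$$
Letting $p\to\infty$ proves the theorem. ∎

## V. Conclusion

For free diffusion to a fully absorbing receiver, the arrival times after the first add at most $Cd$ to the diversity gain, whatever the shape of the receiver. For bounded receivers in a uniform flow, with $d\ge2$, they add at most $C(d+\mathrm{Pe})$. For $d\ge2$ these orders are attained at every FA gain of at least one. Observing the absorption points, however, can add an unbounded amount. The best constant in three dimensions remains open, as does the case of general unbounded receivers in a flow.

## Appendix A: Proof of Lemma 1

Let $\Omega=\mathbb R^d\setminus\mathcal K$, and let $p_t(y,x)$ be the transition density of Brownian motion without drift, killed on $\mathcal K$. It is bounded by the free Gaussian kernel. It is also the kernel of $e^{t\mathcal L}$, where $\mathcal L=\frac12\nabla^2$ has form domain $H^1_0(\Omega)$. For $y\in\Omega$ and $0<s<\operatorname{Re}z$, put $u_z=e^{(z-s)\mathcal L}p_s(y,\cdot)$. This does not depend on $s$, and it is analytic in $z$ with values in $L^2(\Omega)$. We prove that
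$$\|u_z\|_1\le(|z|/\operatorname{Re}z)^d. \tag{A.1}$$

Translate $y$ to the origin. Let $s=\frac12\operatorname{Re}z$ and write $z=s+\rho_0e^{i\varphi}$. With $\kappa=\cos\varphi>0$, we have $\rho_0=s/\kappa$. For $0\le\rho\le\rho_0$ and $\epsilon>0$, define
$$a=2s+\frac{2\rho}\kappa,\qquad\chi_\epsilon(x)=\frac{|x|^2}{1+\epsilon|x|^2},\qquad\psi=\frac{\chi_\epsilon}{2a},\qquad w=e^\psi u_{s+\rho e^{i\varphi}}.$$
The weight and its derivatives are bounded, so $w\in H^1_0(\Omega)$. Differentiating $E_\epsilon(\rho)=\|w\|_2^2$ gives
$$E_\epsilon'=\int\Big(2\psi_\rho|w|^2-\kappa|\nabla w|^2+\kappa|\nabla\psi|^2|w|^2+2\sin\varphi\,\operatorname{Im}(\bar w\nabla w)\cdot\nabla\psi\Big).$$
Add to the integrand the non-negative quantity
$$\begin{aligned}\frac1\kappa\big|\kappa\nabla w+(1-i\sin\varphi)w\nabla\psi\big|^2={}&\kappa|\nabla w|^2+\frac{1+\sin^2\varphi}\kappa|\nabla\psi|^2|w|^2\\&+\nabla|w|^2\cdot\nabla\psi-2\sin\varphi\,\operatorname{Im}(\bar w\nabla w)\cdot\nabla\psi,\end{aligned}$$
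and integrate by parts. We obtain
$$E_\epsilon'\le\int\Big(2\psi_\rho+\frac2\kappa|\nabla\psi|^2-\nabla^2\psi\Big)|w|^2\le-\int\frac{\nabla^2\chi_\epsilon}{2a}|w|^2,$$
where the last step uses $|\nabla\chi_\epsilon|^2\le4\chi_\epsilon$ and $a'=2/\kappa$. Thus
$$\big(a^{d\kappa/2}E_\epsilon\big)'\le a^{d\kappa/2}\int\frac{2d-\nabla^2\chi_\epsilon}{2a}|w|^2. \tag{A.2}$$

The Gaussian bound and $\int p_s\le1$ give $E_\epsilon(0)\le(2\pi s)^{-d/2}$. The functions $\nabla^2\chi_\epsilon$ are bounded uniformly in $\epsilon$, and tend pointwise to $2d$ as $\epsilon\to0$. By Gronwall's inequality and monotone convergence, $E_0=\lim_{\epsilon\to0}E_\epsilon$ is bounded on $[0,\rho_0]$. Integrating (A.2) and using dominated convergence, we get
$$E_0(\rho)\le(2\pi s)^{-d/2}(2s/a)^{d\kappa/2}.$$
At $\rho=\rho_0$ we have $a/(2s)=1+\kappa^{-2}$. By the Cauchy–Schwarz inequality,
$$\|u_z\|_1^2\le(\pi a)^{d/2}E_0(\rho_0)\le(1+\kappa^{-2})^{d(1-\kappa)/2}.$$

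Put $\xi=1/\kappa\ge1$. Then $(|z|/\operatorname{Re}z)^2=(3+\xi^2)/4$, so (A.1) follows from
$$2\log\frac{3+\xi^2}4-\Big(1-\frac1\xi\Big)\log(1+\xi^2)\ge0.$$
The left side vanishes at $\xi=1$. Since $\log(1+\xi^2)\le\xi$, its derivative is at least
$$\frac{4\xi}{3+\xi^2}-\frac1\xi-\frac{2(\xi-1)}{1+\xi^2}=\frac{(\xi-1)(\xi^3+3\xi^2-3\xi+3)}{\xi(1+\xi^2)(3+\xi^2)}\ge0.$$
This proves (A.1).

By Girsanov's theorem, the survival function of a particle started at $y$ with drift $v$ is the restriction to $z>0$ of
$$S^y(z)=e^{-|v|^2z/2}\int_\Omega u_z(x)e^{v\cdot(x-y)}\,dx .$$
This function is analytic, being a locally bounded limit of the analytic integrals over $\Omega\cap\{|x|<n\}$. By (A.1), $|S^y(z)|\le e^{2b}(|z|/\operatorname{Re}z)^d$. The Markov property gives $S(t+z)=\mathbb E[S^{W_t}(z);Z>t]$ for $z>0$. This identity extends to $\operatorname{Re}z>0$ by analyticity, and (2) follows. ∎

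## Appendix B: Proof of Lemma 3

We may assume $\eta<1$ and $f\not\equiv0$. By (3), the function $\rho f(\rho z)/A$ is analytic and bounded by one on
$$\mathcal U=\{|\arg z|<\pi/6,\ |z|>1/64\}.$$
It is at most $\eta$ on a subset of $[1/32,1]$ of measure at least $1/32$. It suffices to show that it is at most $\eta^{1/N}$ on all of $[1/32,1]$, and then to integrate over $[1/4,1]$.

Map $\mathcal U$ conformally onto the unit disc, sending real points to real points. The interval $[1/32,1]$ becomes a fixed compact interval $\mathcal J\subset[-b,b]$ with $b<1$. We obtain an analytic function $\phi$ with $|\phi|\le1$ on the disc, and $|\phi|\le\eta$ on a subset of $\mathcal J$ of measure at least $c$.

Factoring out the zeros $\zeta_j$ of $\phi$ gives
$$-\log|\phi|=h+\sum_jg(\cdot,\zeta_j),\qquad g(x,\zeta)=\log\Big|\frac{1-\bar\zeta x}{x-\zeta}\Big|,$$
with $h\ge0$ harmonic. By Harnack's inequality, the values of $h$ on $\mathcal J$ are comparable. The identity $|1-\bar\zeta x|^2-|x-\zeta|^2=(1-x^2)(1-|\zeta|^2)$ gives
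$$g(x,\zeta)\ge c(1-|\zeta|)\quad(x\in\mathcal J),\qquad\int_{\mathcal J}g(t,\zeta)\,dt\le C(1-|\zeta|).$$
For the second bound, use the identity pointwise when $|\zeta|\ge(1+b)/2$, and use $g\le\log(2/|t-\zeta|)$ otherwise. Hence, for every $x\in\mathcal J$,
$$c\log\frac1\eta\le\int_{\mathcal J}-\log|\phi|\le-C\log|\phi(x)|.$$
The claim follows with $N=\max\{1,C/c\}$. ∎

## Appendix C: Proof of Theorem 2

By Thm. 1, we may assume that $L=\log(1/\mathsf D_{\rm FA})$ is large in terms of $d$. Scale so that $\Delta=1$. Then $F\le e^{-L}$ on $(0,1]$.

Fix $z$ with $|z|\ge1$ and $|\arg z|\le\pi/6$, and let $a=\frac12\operatorname{Re}(1/z)$. By Lemma 1, the function
$$\Phi(\zeta)=\frac12\Big(\frac a{a+\zeta}\Big)^dF\Big(\frac1{a+\zeta}\Big)$$
is bounded by one for $\operatorname{Re}\zeta\ge0$. On the slit $[1,\infty)$ it is bounded by $e^{-L}$. The harmonic measure of this slit in the slit half-plane is $\omega(\zeta)=\frac2\pi\operatorname{Re}\arcsin\zeta$, so the two-constants theorem gives $|\Phi|\le e^{-L\omega}$.

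If $\zeta=\sin(x+iy)$ and $|\zeta|\le1$, then $\cosh y\le\sqrt2$ and $\operatorname{Re}\zeta=\sin x\cosh y$. Thus $\omega(\zeta)\ge\frac{\sqrt2}\pi\operatorname{Re}\zeta$. Evaluating at $\zeta=1/z-a$ yields
$$|F(z)|\le2\cdot3^de^{-L/(6|z|)}.$$
For $t\ge2$ we therefore have $|F|\le m(t):=2\cdot3^de^{-L/(9t)}$ on the disc $|z-t|\le t/2$. Cauchy's estimates give $f(t)\le2m(t)/t$, and $|f''|\le384m(t)/t^3$ on $[3t/4,5t/4]$.

Since $f(t\pm h)\ge0$, Taylor's formula gives
$$|f'(t)|\le\frac{f(t)}h+\frac{192\,m(t)h}{t^3},\qquad0<h\le t/4.$$
Choosing $h=\frac t4\sqrt{tf(t)/(2m(t))}$, we get $|(\sqrt f)'(t)|^2\le Cm(t)/t^3$ away from the isolated zeros of $f$. Hence, with $f=0$ on the negative axis,
$$\begin{aligned}2(1-H_{1/2})&=\int_0^\infty\big(\sqrt{f(t)}-\sqrt{f(t-1)}\big)^2dt\\&\le2F(3)+C\int_2^\infty\frac{m(t)}{t^3}\,dt\le\frac{C\,3^d}{L^2}.\end{aligned}$$
The function $-\log H_s$ is concave and non-negative on $(0,1)$. Therefore $\mathsf D_{\rm ML}\le-2\log H_{1/2}\le C_d/L^2$. ∎

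## Appendix D: Proof of Lemma 5

Take an admissible channel and a spacing with $0<\mathsf D_{\rm FA}<D$. Add to $\mathcal K$ a closed ball with center $\eta e_1$ and radius $r\in(0,\eta)$. For small $\eta$, this does not change $\mathrm{Pe}$.

Since $d\ge2$, points are polar. Also, a path that hits a sphere immediately enters its interior. So $\min_{t\le\Delta}|W_t-\eta e_1|$ has no atoms and lies in $(0,\eta)$ almost surely. As $r$ runs through $(0,\eta)$, the new survival probability at $\Delta$ therefore passes continuously from $S(\Delta)$ to zero. Choose $r$ so that it equals $e^{-D}$, and denote the new survival function by $S^{(\eta)}$.

Let $\mathcal E_\eta(t)$ be the event that the ball is not hit by time $t$. For $0<u<t$,
$$\Pr\{\mathcal E_\eta(u)\setminus\mathcal E_\eta(t)\}\le\Pr\Big\{\min_{[u,t]}|W|\le2\eta\Big\}\to0\qquad(\eta\to0).$$
Let $\mathcal F_u$ be the Brownian filtration. It follows that, for $0<u<\min\{t,\Delta\}$,
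$$\limsup_{\eta\to0}\big|S^{(\eta)}(t)-\Pr\{\mathcal E_\eta(\Delta)\}S(t)\big|\le\mathbb E\big|\Pr\{Z>t\mid\mathcal F_u\}-S(t)\big|.$$
The right side tends to zero as $u\to0$, by backward martingale convergence and Blumenthal's zero-one law. Taking $t=\Delta$ shows that $\Pr\{\mathcal E_\eta(\Delta)\}\to\lambda:=e^{-D}/S(\Delta)$. Hence $S^{(\eta)}(t)\to\lambda S(t)$ for all $t>0$.

The new delay law thus converges weakly on $[0,\infty]$ to a mixture of an atom at zero, with weight $1-\lambda$, and the original law, with weight $\lambda$. Under the two messages this atom sits at the different times $0$ and $\Delta$, so the limiting pair of output laws has Hellinger integral $\lambda H_s$.

On a Polish space, Rényi divergences of positive order are jointly lower semicontinuous under weak convergence [12, Thm. 19]. Therefore
$$\liminf_{\eta\to0}\mathsf D^{(\eta)}_{\rm ML}\ge\mathsf D_{\rm ML}-\log\lambda=\mathsf G+D.$$
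Each new channel has FA gain $D$, so $\mathsf G^*(d,P,D)\ge\mathsf G$ whenever the original channel has $\mathrm{Pe}\le P$. ∎
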